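# Pay for the Unseen Only: Limits of AoI for Collaborative Perception through Feedback-Free Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-of-information (AoI) schedulers for collaborative perception choose which areas to broadcast from reports of what vehicles cannot see. What a vehicle does see, however, is side information for decoding. We study the least AoI attainable by any code, for $B$ areas with independent samples and a reliable downlink of $K$ packets per slot.

First, we consider statistically identical vehicles whose sensing conditions are stationary and independent across areas. We give a convex program that lower-bounds the AoI of every feedback-free code and, in the limit of many independent vehicles, of every code with visibility feedback. When $K\gg\ln B$, a feedback-free code attains it within a factor $1+O(\sqrt{\ln B/K})$. Noisy sensing is covered in the long-packet limit. The best schedule can be worse by a factor of order $B/K$.

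Second, we let occlusions be arbitrarily correlated, assuming that each vehicle reads visible areas exactly and wants all the others. If occlusions persist in a memoryless way, one feedback-free stream keeps every vehicle within a factor $(1+o(1))\ln(B/K)/(2\ln^2 2)$ of its optimal AoI on a private downlink, as $B/K\to\infty$. This holds for any number of vehicles. The factor is optimal in the worst case, including its constant, even among codes that know all future occlusions. Without the persistence assumption, the optimal factor is $\Theta(\sqrt{B/K})$.

## I. Introduction

In infrastructure-assisted collaborative perception (CP), a base station (BS) broadcasts its view of the road to vehicles whose own views are partly blocked. The downlink cannot carry every area in every slot, so the shared information becomes stale. Staleness is measured by the age of information (AoI).

Ma *et al.* [1] observed that CP differs from classical status updating because the receivers have sensors. A vehicle's age for an area drops whenever it sees that area itself. Their LocMW policy collects delayed visibility reports, learns the occlusion statistics, and selects $K$ of the $B$ areas in each slot. Under a mean-field assumption, it is within a factor of two of the best schedule.

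Local sensing has a second effect, which no schedule can exploit. Suppose that each vehicle misses one area, and that different vehicles miss different areas. With $K=1$, a schedule must cycle through all $B$ areas. If the BS instead sends the XOR of all current samples, each vehicle cancels what it sees and recovers what it misses. The age falls from about $B/2$ to $1$, and no report is needed.

The general case is harder. Occlusions change, and an area that is hidden only briefly still obstructs decoding. Moreover, a vehicle that misses little wants frequent, lightly coded updates, which are useless to a vehicle that misses much. This raises two questions.

- **Q1.** *What is the least AoI over all uses of the downlink, and is feedback needed to attain it?*
- **Q2.** *How much does a vehicle lose by sharing the downlink with arbitrarily many others?*

Our contributions, for independent samples and a reliable downlink, are as follows. We write $M=B/K$.

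- We answer Q1 for large populations of independent, statistically identical vehicles with stationary sensing conditions that are independent across areas, when $K\gg\ln B$ (Theorems 1 and 3). Refreshing an area costs its conditional entropy given a vehicle's own reading, rather than one packet, and no feedback is needed. This allows partial interest, arbitrary occlusion durations and, for long packets, noisy sensors.
- With independent areas, exact sensing, geometric occlusion durations and $K\gg\ln B$, the same code is within a factor $7/4+o(1)$ of a private downlink, for every population size (Theorem 4).
- We answer Q2 for exact sensing and the memoryless persistence law of [1], with arbitrary correlations and arbitrary occlusion onsets. The worst-case price of sharing is
$$
(1+o(1))\,c^*\ln M,\qquad c^*=\frac{1}{2\ln^2 2}\approx1.04,
$$
as $M\to\infty$. A feedback-free linear code achieves it (Theorem 5), and no code improves it (Theorem 2).
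- For exact sensing and unrestricted occlusion traces, the price is $\Theta(\sqrt M)$ (Theorem 6).

Section II reviews earlier work, and Section III gives the model. Section IV expresses the AoI in a form valid for all codes. Section V contains the lower bounds, Sections VI and VII give the codes, and Section VIII concludes.

## II. Related Work

### A. Age of Information

Kadota *et al.* [2] developed lower bounds and randomized, Max-Weight and index policies for AoI in broadcast networks. Zhu *et al.* [3] studied timeliness-aware scheduling for multi-region CP. The closest work is [1], from which we take the age dynamics and the persistence law. The lower bounds of [1], [2] concern uncoded schedules.

Chen and Saeedi Bidokhti [4] showed that coding can lower AoI on a two-user erasure channel, and gave a lower bound valid for all codes. Their side information consists of overheard packets, which the sender tracks by feedback. Here it is produced by the environment, and the number of receivers is unbounded.

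### B. Coding with Side Information

Using a vehicle's own data for decoding is not a new idea. Chu *et al.* [5] applied index coding to road-map dissemination, and Zeng *et al.* [6] treated a CP link as a distributed source coding problem. We are not aware of earlier work that determines the AoI limits of such systems.

We use several classical tools: binning for one or many decoders [7], [8], erasure-code checks and the acyclic bound from index coding [9], [10], and layered redundancy as in priority encoding [11]. The sets in the proof of Theorem 1 are inspired by extrinsic information arguments [12]. Power-of-two periods with a random base come from inventory theory [13], [14], and $c^*$ is the square of Roundy's constant $1/(\sqrt2\ln2)$. Lemma 3 is a mean-square relative of the interval-splitting problem of de Bruijn and Erdős [15].

## III. System Model and Problem Formulation

### A. System Model

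In slot $t=1,2,\dots$, the BS obtains a sample $X_b(t)$ of each area $b\in\mathcal B=\{1,\dots,B\}$. Samples are independent, uniform $n$-bit packets. The BS then broadcasts $K\le B$ packets, denoted $Y(t)$, which reach all $N$ users by the end of the slot.

We assume $n>2B$, as holds for the 1 KB packets and 400 areas used in [1]. We identify packets with elements of the field of order $2^n$. The first $\ell$ *Vandermonde checks* of a collection of samples are $\sum_b\xi_b^{j-1}X_b$ for $j=1,\dots,\ell$, where the $\xi_b$ are distinct. They let a user recover any $\ell$ or fewer missing samples.

**Local Sensing.** Each user has a *trace* $\sigma=(\sigma_b(t))$ of states from a finite set, independent of the samples. The state selects a discrete memoryless channel through which the user reads the bits of $X_b(t)$, with independent noise. Let $Z_b(t)$ be the reading. Let $h(\sigma_b(t))\in[0,1]$ be the entropy per bit of the sample given the reading.

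One state is called *blocked*: the user wants the area, and its reading is constant. Let $S(t)$ be the set of blocked areas. In any other state, the user either sees the area well enough or has no interest in it.

By *exact sensing* we mean that every area is either blocked or read without noise. In particular, the user then wants every area that it does not see. The relation between readings and samples is our addition to the model of [1], which does not describe packet contents.

**Codes.** We distinguish three classes.

- A *feedback-free code* computes $Y(t)$ from the samples up to slot $t$ and a public random seed. The seed is independent of everything else.
- A *clairvoyant code* may also use the entire traces of all users, past and future, and these are revealed to the decoders. This class covers visibility and age reports with any delay.
- A *schedule* is a clairvoyant code that sends $K$ current samples, chosen from the traces and the seed. LocMW is a schedule.

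**Age.** Fix the traces and the seed. A sample $X_b(\tau)$ is *decodable* by a user at time $t>\tau$ if it can be estimated with error probability at most $\varepsilon<1/2$ from $Y(1),\dots,Y(t-1)$ and the user's readings up to $t$. Under exact sensing we take $\varepsilon=0$. Put $\delta=0$ if $\varepsilon=0$, and $\delta=\varepsilon+1/n$ otherwise. By Fano's inequality, a decodable sample has conditional entropy at most $\delta n$.

The user's age is $a_b(t)=t-\tau$, where $\tau\le t$ is the latest time such that $\tau=0$, or $b\notin S(\tau)$, or $X_b(\tau)$ is decodable at $t$. For schedules, this is the age process of [1].

### B. Problem Formulation

For one user, let
$$
A(t)=\sum_b a_b(t),\qquad \bar A=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A(t)].
$$
The objective $J$ is defined in the same way, with $A(t)$ averaged over the $N$ users. Question Q1 asks for the infimum of $J$.

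The *private optimum* $\bar A^{\mathrm P}$ of a user is the infimum of $\bar A$ over clairvoyant codes when that user is alone. Let $J^{\mathrm P}$ be its average over the users. Question Q2 asks how small $J/J^{\mathrm P}$ can be made.

We use two separate assumptions.

**Assumption 1 (Independent areas).** All traces have the same law, under which $\sigma_1,\dots,\sigma_B$ are independent stationary processes.

**Assumption 2 (Memoryless persistence).** Sensing is exact, and there are $\rho_1,\dots,\rho_B\in[0,1]$ such that, for every user,
$$
\Pr\{b\in S(t+1)\mid S(1),\dots,S(t)\}=\rho_b\quad\text{whenever } b\in S(t).
$$

The persistence condition is the dependent thinning of [1]. Assumption 2 places no restriction on when occlusions begin, or on correlations between areas and between users.

## IV. Characterization of Time-average AoI

A *window* is a pair of integers $(s,g)$ with $s\ge1$ and $g\ge0$. Area $b$ is *stale* in this window if $a_b(s+g)>g$. Equivalently, $b$ is blocked in slots $s,\dots,s+g$, and none of $X_b(s),\dots,X_b(s+g-1)$ is decodable at $s+g$. Therefore
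$$
\sum_{t=1}^TA(t)=\sum_{s+g\le T}\#\{b: b\text{ is stale in }(s,g)\}.\tag{1}
$$
Define
$$
k(s,g)=|S(s)\cap\dots\cap S(s+g)|,\qquad \Lambda(s)=\sum_{g\ge0}\big(k(s,g)-Kg\big)^+,
$$
and let $\bar\Lambda=\limsup_T\frac1T\sum_{s\le T}\mathbb E[\Lambda(s)]$.

**Lemma 1.** *Under exact sensing, $\bar A^{\mathrm P}\ge\bar\Lambda$.*

*Proof.* Consider the $k(s,g)$ areas blocked throughout a window. For each one that is not stale, choose a decodable sample from slots $s,\dots,s+g-1$. Given all other samples, the chosen ones are determined by the $Kg$ packets sent in those slots. So there are at most $Kg$ of them, and at least $(k(s,g)-Kg)^+$ areas are stale. This quantity vanishes for $g\ge B$, so (1) gives $\sum_{t\le T+B}A(t)\ge\sum_{s\le T}\Lambda(s)$. ∎

We will often use the integral comparison
$$
\frac{u^2}{2v}\le\sum_{g\ge0}(u-vg)^+\le u+\frac{u^2}{2v},\qquad u\ge0,\ v>0.\tag{2}
$$
For example, round-robin service of a fixed set of $m$ areas leaves at most $(m-Kg)^+$ of them stale in any window. Their total age is thus at most $m+m^2/(2K)$.

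Under Assumption 1, let $P_b(g)$ be the probability that $b$ is blocked in $g+1$ given consecutive slots. Define
$$
q_b=\mathbb E[h(\sigma_b(t))],\qquad \Psi_b(r)=\sum_{g\ge0}P_b(g)(1-gr)^+ .
$$
The function $\Psi_b$ is convex, nonincreasing, and constant on $[1,\infty)$. It is the mean age under evenly spaced updates of rate $r$. For $x>0$, put
$$
C(x)=\min\Big\{\sum_b\Psi_b(r_b):\ r\in[0,1]^B,\ \sum_bq_br_b\le x\Big\}.\tag{3}
$$
Let $C^{\mathrm S}(x)$ be the same minimum under the constraint $\sum_br_b\le x$.

**Lemma 2.** *For $0<\theta\le1$, we have $\Psi_b(\theta r)\le\Psi_b(r)/\theta$. Hence $C(\theta x)\le C(x)/\theta$, and likewise for $C^{\mathrm S}$.*

*Proof.* The case $r=0$ is trivial. For $r>0$, the function $r\Psi_b(r)$ is continuous, with derivative $\sum_{g\le1/r}P_b(g)(1-2gr)$ between breakpoints. The partial sums $\sum_{g\le j}(1-2gr)=(j+1)(1-jr)$ are nonnegative for $j\le1/r$, and $P_b$ is nonincreasing. Summation by parts shows that the derivative is nonnegative. ∎

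## V. Lower Bounds for All Codes

### A. Independent Areas

A code might try to spend its bandwidth only on users whose occlusions have lasted long. The next theorem shows that, with no feedback or with many users, it cannot do better than (3).

**Theorem 1.** *Let Assumption 1 hold.*

1. *Every feedback-free code satisfies $J\ge\frac{K}{K+\delta B}\,C(K)$.*
2. *Suppose also that the users' traces are independent. Let $J_N^*$ and $J_N^{\mathrm S}$ be the infima of $J$ over clairvoyant codes and over schedules, respectively. Then*
$$
\liminf_{N\to\infty}J_N^*\ge\frac{K}{K+\delta B}\,C(K),\qquad \liminf_{N\to\infty}J_N^{\mathrm S}\ge C^{\mathrm S}(K).
$$

*Proof.* See Appendix A. ∎

### B. Correlated Occlusions

With correlated occlusions, users can miss very different numbers of areas. A user who sees more also decodes more, so the update times of different users are nested. Nested sets of times cannot be evenly spaced at every density, and the next lemma quantifies the loss.

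**Lemma 3.** *For $0<x_0\le x\le x_1$, let $\mathcal P(x)$ be a partition of $[0,T]$ into finitely many intervals that becomes coarser as $x$ grows. Let $\nu(x)$ be the number of intervals and $Q(x)$ the sum of their squared lengths. With $\kappa=\sqrt2/\ln2$,*
$$
\int_{x_0}^{x_1}\Big(\frac{Q(x)}{x^2}+\nu(x)\Big)dx\ge\kappa T\Big(\ln\frac{x_1}{x_0}-7\Big).
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Fix $B$ and $K$. For every $\rho\le1$ sufficiently close to $1$, there is a finite population satisfying Assumption 2 with all $\rho_b=\rho$ on which every clairvoyant code has*
$$
J\ge c^*(\ln M-17)\,J^{\mathrm P}.
$$

*Proof.* Let $L=\ln M$. We may assume $L>17$. For each $S\subseteq\mathcal B$ of size $m>K$, take a number of users of type $S$ proportional to the weight
$$
\frac{1}{\binom Bm\,m^2(m-1)}.
$$
Time consists of occlusion periods, common to all users, separated by single slots in which nothing is blocked. Period lengths are independent and geometric with mean $1/(1-\rho)$. During a period, a user of type $S$ has blocked set $S$. Assumption 2 holds.

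On a private downlink, each user can be served round-robin. The weighted sum of the private optima is therefore at most
$$
\sum_{m=K+1}^B\frac{m+m^2/(2K)}{m^2(m-1)}\le\frac{L+3}{2K}.\tag{4}
$$

Now fix the traces, the seed and one period, with slots renumbered $1,\dots,T$. Fix also the values of all earlier samples, which preserves zero-error decodability. Write $X_b$ for the samples of $b$ in the period and $Y$ for the packets sent in it. For $b\in S$, let $D_b(S)$ be the set of $\tau\in\{1,\dots,T-1\}$ such that $X_b(\tau)$ is determined by $Y$ and $(X_{b'})_{b'\notin S}$. This set shrinks as $S$ grows.

For an ordering $b_1,\dots,b_B$ of the areas, put $S_m=\{b_1,\dots,b_m\}$. The chain rule gives
$$
KTn\ge\sum_{m=1}^BI(X_{b_m};Y\mid X_{b_{m+1}},\dots,X_{b_B})\ge n\sum_{m=1}^B|D_{b_m}(S_m)|.
$$
Choose the ordering uniformly at random. The pairs $(b_m,S_m)$ and $(b_1,S_m)$ have the same law. Hence the nested sets $D_m=D_{b_1}(S_m)$ satisfy $\sum_m\mathbb E|D_m|\le KT$.

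For $K\le x\le B$, let $\mathcal P(x)$ be the partition of $[0,T]$ cut at the points of $D_{\lceil x\rceil}$. Then $\mathbb E\int_K^B\nu(x)\,dx\le KT+B$. A gap of length $g$ between decodable samples contributes at least $g^2/2$ to the total age. So the weighted total age in the period is at least
$$
\sum_{m=K+1}^B\frac{\mathbb E[Q(m)]}{2m(m-1)}=\frac12\,\mathbb E\int_K^B\frac{Q(x)}{x^2}\,dx.
$$

For $\theta>0$, apply Lemma 3 to $x\mapsto\mathcal P(x/\theta)$ on $[\theta K,\theta B]$. Taking expectations gives
$$
\frac1\theta\,\mathbb E\int_K^B\frac{Q(x)}{x^2}\,dx+\theta(KT+B)\ge\kappa T(L-7).
$$
Choose $\theta=\kappa T(L-7)/(2(KT+B))$, and note that $\kappa^2/4=c^*$. The weighted total age in the period is then at least
$$
\frac{c^*(L-7)^2}{2}\cdot\frac{T^2}{KT+B}\ge\frac{c^*(L-7)^2}{2K}\,(T-M).
$$

Average over periods by the renewal-reward theorem and divide by (4):
$$
\frac{J}{J^{\mathrm P}}\ge c^*\,\frac{(L-7)^2}{L+3}\cdot\frac{\mathbb E[T]-M}{\mathbb E[T]+1}.
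$$
The last factor tends to $1$ as $\rho\to1$. For $\rho=1$ there is a single period, and we let $T\to\infty$ instead. Since $(L-7)^2/(L+3)>L-17$, the theorem follows. ∎

## VI. Asymptotically Optimal Randomized Code

Let Assumption 1 hold, and suppose that
$$
\eta=2\sqrt{\frac{\ln B}{K}}+\frac3K<1.
$$
Let $r^*$ attain $C(K)$, and put $r_b=(1-\eta)r_b^*$. Draw independent phases $\phi_b$, uniform on $[0,1)$. In slot $t$, select the areas
$$
\mathcal K(t)=\{b:\lfloor r_bt+\phi_b\rfloor>\lfloor r_b(t-1)+\phi_b\rfloor\}.
$$
One packet per slot carries a current sample uncoded, cycling through $\mathcal B$. The other $K-1$ packets carry a hash of $(X_b(t))_{b\in\mathcal K(t)}$, chosen so that a user can decode all these samples whenever
$$
\sum_{b\in\mathcal K(t)}h(\sigma_b(t))\le K-2.\tag{5}
$$

Under exact sensing, Vandermonde checks do this with zero error. In general, we use the Slepian–Wolf theorem [7]: for a memoryless source, random binning at a rate above the conditional entropy has expected error tending to zero with the block length. There are finitely many sets and state vectors. So for each $\varepsilon>0$ and all large $n$, one hash per set works for every state vector satisfying (5).

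**Theorem 3.** *Let Assumption 1 hold and let $\eta<1$. Suppose that sensing is exact, or that $\varepsilon>0$ and $n$ is sufficiently large. Then this feedback-free code gives every user*
$$
\bar A\le\Big(\frac1{1-\eta}+\frac1B\Big)C(K).
$$

*Proof.* Fix an area $b$ and a window $(s,g)$. Because of the uncoded packets, $b$ can be stale only if $g<B$. Area $b$ is selected in none of the slots $s,\dots,s+g-1$ with probability $(1-gr_b)^+$, independently of the trace.

Otherwise, condition on $(\phi_b,\sigma_b)$ and take the first slot in which $b$ is selected. The terms of (5) for the other areas are independent and lie in $[0,1]$. Their sum has mean and variance at most $(1-\eta)K$. If (5) fails, this sum exceeds $K-3$, and so exceeds its mean by at least $x=\eta K-3=2\sqrt{K\ln B}$. By Bernstein's inequality, this has probability at most
$$
\exp\Big(-\frac{x^2}{2((1-\eta)K+x/3)}\Big)\le B^{-2}.
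$$
Thus $b$ is stale with probability at most $P_b(g)\big[(1-gr_b)^++B^{-2}\big]$. By (1),
$$
\bar A\le\sum_b\big[\Psi_b(r_b)+P_b(0)/B\big].
$$
Lemma 2 and the inequality $P_b(0)\le\Psi_b(r_b^*)$ finish the proof. ∎

**Insights.** For $K\gg\ln B$, Theorems 1 and 3 identify $C(K)$ as the optimum for many independent users, up to a factor $1+O(\sqrt{\ln B/K})$. With noisy sensing, this holds as $n\to\infty$ and then $\varepsilon\to0$. An update of area $b$ costs $q_b$ packets instead of one. If all $q_b=q>0$, then $C(K)=C^{\mathrm S}(K/q)$, so coding is worth a downlink $1/q$ times wider.

The gain is unbounded. For $M\ge2$, take exact sensing and two-state Markov occlusions with $q_b=1/M$ and $\rho_b=1-1/M$. Then $r_b=1$ is feasible and $C(K)=K$. By convexity and Bernoulli's inequality,
$$
C^{\mathrm S}(K)=B\,\Psi_1(1/M)\ge K\sum_{0\le g\le M}(1-g/M)^2\ge KM/3.
$$
With many independent users and $K\gg\ln B$, every schedule is therefore worse than the code by a factor of at least $(1-o(1))M/3$.

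For geometric occlusion durations, we can also bound the value of feedback at every population size.

**Theorem 4.** *Under Assumptions 1 and 2, $C(K)\le\frac74\bar A^{\mathrm P}$. Hence, if $\eta<1$, the code above gives every user*
$$
\bar A\le\frac74\Big(\frac1{1-\eta}+\frac1B\Big)\bar A^{\mathrm P}.
$$

*Proof.* See Appendix C. ∎

## VII. Layered Code for Correlated Occlusions

We now drop Assumption 1. The number of areas that a user misses may fluctuate over all scales, and the code must serve every scale at once.

### A. The Layered Framework

Let $M\ge2$ and $V=\lceil\log_2M\rceil$, and fix $0<\alpha\le1/4$.

***Step 1. Staircase checks.*** Give area $b$ the *depth*
$$
d_b=\Big\lfloor\frac{\alpha^2K}{1-\rho_b}\Big\rfloor,
$$
with $d_b=\infty$ if $\rho_b=1$. Choose a $B\times B$ matrix $\Gamma$ with $\Gamma_{jb}=0$ for $j>d_b$. We require a square submatrix to be nonsingular whenever its rows and columns can be perfectly matched through positions with $j\le d_b$.

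Such a matrix exists. The product of these determinants is a nonzero polynomial in the free entries, of degree at most $4^B<2^n$ in each, so it is nonzero at some point.

Check $j$ of slot $\tau$ is $\sum_b\Gamma_{jb}X_b(\tau)$, and checks with $j>B$ are zero. Areas with short occlusions appear only in the first few checks, so they do not interfere with the later ones.

***Step 2. Nested sampling.*** Draw $U$ uniformly from $[0,1)$, and set
$$
p_0=\frac{V/2+1}{1-\alpha},\qquad p=\lceil p_02^U\rceil,\qquad \ell_v=\lfloor K2^{U+v}\rfloor\quad(0\le v\le V).
$$
Draw $\phi$ uniformly from $\{0,\dots,p2^V-1\}$. The *level* $\ell(\tau)$ of slot $\tau$ is $\ell_v$ for the largest $v\le V$ such that $p2^v$ divides $\tau+\phi$. If there is no such $v$, the level is $0$. The sequence of levels is stationary.

***Step 3. Priority transmission.*** In slot $\tau$, add checks $1,\dots,\ell(\tau)$ of that slot to a queue. Then send up to $K$ queued checks, smallest index first, breaking ties in favor of the oldest.

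### B. Performance Guarantee

For $S\subseteq\mathcal B$, let $S_{>j}=\{b\in S:d_b>j\}$. Define
$$
m(S)=\min_{j\in\{0,1,\dots\}}\big(j+|S_{>j}|\big),\qquad \lambda(S)=\sum_{g\ge0}\Big(\sum_{b\in S}\rho_b^g-Kg\Big)^+,
$$
with $0^0=1$. Note that $m(S)\le|S|$. Under Assumption 2, Jensen's inequality gives
$$
\mathbb E[\lambda(S(\tau))]\le\mathbb E[\Lambda(\tau)].\tag{6}
$$
Write $\mu_j=\max\{1,j/K\}$. The following lemmas concern decoding, timing and the private benchmark. They are proved in Appendix D.

**Lemma 4.** *Let $S=S(\tau)$ and $m=m(S)$. Then $|S_{>m}|\le m$. The user's readings and checks $1,\dots,m$ of slot $\tau$ determine $X_b(\tau)$ for every $b\in S_{>m}$.*

**Lemma 5.** *Let $1\le j\le B$. Given $U$, the slots of level at least $j$ form a progression with uniform phase and a period $\Pi_j$ satisfying*
$$
\mathbb E[\Pi_j]\le\frac{(p_0+1)\mu_j}{\ln2}.
$$
*For each such slot $\tau$, checks $1,\dots,j$ are sent in slots strictly before $\tau+2\mu_j/\alpha$.*

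**Lemma 6.** *With $m=m(S)$,*
$$
m\le\lambda(S),\qquad \frac{m\mu_m}{2}\le\frac{\lambda(S)}{1-3\alpha},\qquad \sum_{b\in S\setminus S_{>m}}\frac1{1-\rho_b}\le\frac{16\lambda(S)}{\alpha^2}.
$$

**Theorem 5.** *Let Assumption 2 hold, let $M\ge2$, and take $\alpha=V^{-1/4}/4$. The layered code is feedback-free and depends only on $B$, $K$ and $(\rho_b)$. It gives every user*
$$
\bar A\le\Big(c^*\ln M+O\big((\ln M)^{3/4}\big)\Big)\bar A^{\mathrm P},
$$
*where the implied constant is absolute.*

*Proof.* Charge each window $(s,g)$ to the first slot $\tau(s,g)$ of maximal level in
$$
I=\{s,\dots,s+\lfloor(1-\alpha)g\rfloor\}.
$$
This slot depends only on the seed, and $s+g-\tau(s,g)\ge\alpha g$.

Suppose that $b$ is stale in the window. Write $\tau=\tau(s,g)$, $S=S(\tau)$ and $m=m(S)$. Then one of the following holds:

- **(a)** $b\in S\setminus S_{>m}$, and $b$ stays blocked for $\lceil\alpha g\rceil$ further slots.
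- **(b)** $b\in S_{>m}$ and $\ell(\tau)<m$.
- **(c)** $b\in S_{>m}$ and $g<2\mu_m/\alpha^2$.

Indeed, a stale area outside $S_{>m}$ satisfies (a). If $b\in S_{>m}$ and both (b) and (c) fail, then checks $1,\dots,m$ of slot $\tau$ are sent before slot $s+g$ by Lemma 5. Lemma 4 then makes $X_b(\tau)$ decodable, contradicting staleness.

By stationarity of the levels, the joint law of $\tau(s,g)-s$ and $\ell(\tau(s,g))$ does not depend on $s$. For a fixed slot $\tau$, summing over $s$ therefore sums over distinct values of this offset. For every $g$ and $1\le j\le B$, this gives
$$
\sum_s\Pr\{\tau(s,g)=\tau\}\le1,\tag{7}
$$
$$
\sum_s\Pr\{\tau(s,g)=\tau,\ \ell(\tau)<j\}\le\Pr\Big\{\max_{t\in I}\ell(t)<j\Big\}\le\mathbb E\Big(1-\frac{(1-\alpha)g}{\Pi_j}\Big)^+.\tag{8}
$$

Now fix $\tau$ and condition on $S(\tau)=S$, recalling that the seed is independent of the trace. We bound the expected number of stale areas of each kind, summed over all windows charged to $\tau$. The last step of each bound uses Lemma 6.

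For (a), use (7), Assumption 2 and the inequality $1-\rho^\alpha\ge\alpha(1-\rho)$. The total is at most
$$
\sum_{b\in S\setminus S_{>m}}\sum_{g\ge0}\rho_b^{\alpha g}\le\sum_{b\in S\setminus S_{>m}}\frac1{\alpha(1-\rho_b)}\le\frac{16}{\alpha^3}\lambda(S).
$$
Cases (b) and (c) involve at most $m$ areas, and they are empty if $m=0$. For (b), use (8), (2) and Lemma 5. The total is at most
$$
m\Big(1+\frac{\mathbb E[\Pi_m]}{2(1-\alpha)}\Big)\le\Big(1+\frac{p_0+1}{(1-\alpha)(1-3\alpha)\ln2}\Big)\lambda(S).
$$
For (c), use (7). The total is at most
$$
m\Big(1+\frac{2\mu_m}{\alpha^2}\Big)\le\Big(1+\frac{16}{\alpha^2}\Big)\lambda(S).
$$

The three bounds sum to at most $R\lambda(S)$, where
$$
R=\frac{p_0+1}{(1-\alpha)(1-3\alpha)\ln2}+\frac{21}{\alpha^3}.
$$
Every window with $s+g\le T$ is charged to a slot $\tau\le T$. Hence (1), (6) and Lemma 1 give $\bar A\le R\bar\Lambda\le R\bar A^{\mathrm P}$. For the stated $\alpha$,
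$$
R=\frac{V}{2\ln2}+O(V^{3/4})=c^*\ln M+O\big((\ln M)^{3/4}\big).\qquad∎
$$

Theorems 2 and 5 match to leading order. The lower bound allows nonlinear codes that know the future. The upper bound holds for each user separately, with no feedback.

**Remark 1.** Suppose that each user has one persistence probability for all areas, which may differ between users. All depths in that user's analysis then equal some $d$, and $m(S)=\min\{|S|,d\}$. The set $S_{>m}$ is nonempty only if $m=|S|$, so Lemma 4 holds for Vandermonde checks whatever $d$ is. With those checks, Theorem 5 needs no statistical knowledge at all.

### C. Unrestricted Traces

The persistence condition cannot be removed from Theorem 5.

**Theorem 6.** *Assume exact sensing.*

1. *A feedback-free code depending only on $B$ and $K$ gives $\bar A\le41\sqrt M\,\bar A^{\mathrm P}$ for every user, whatever its trace.*
2. *There is a finite population on which every clairvoyant code has $J\ge\frac19\sqrt M\,J^{\mathrm P}$.*

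*Proof.* See Appendix E. ∎

## VIII. Conclusion

When receivers sense their surroundings, their readings can be used for decoding, and a BS can exploit this without knowing who sees what. For many independent users, independent areas and $K\gg\ln B$, the asymptotically optimal AoI is given by (3). Under exact sensing, the worst-case price of sharing one downlink is $(c^*+o(1))\ln(B/K)$ for memoryless occlusions, and $\Theta(\sqrt{B/K})$ for unrestricted ones.

These results are analytical. The lower bounds against clairvoyant codes use very large populations, and the lower-order term of Theorem 5 has a large constant that we have not optimized. The gain in a real system depends on how well onboard features predict those of the BS, that is, on $q_b$. Measuring this quantity, and treating temporally correlated samples, are natural next steps.

## Appendix A: Proof of Theorem 1

Divide time into blocks of $T$ slots. Consider one block, with slots renumbered $1,\dots,T$. Let $W$ denote all earlier samples, $X=(X_b)$ the samples of the block, and $Y$ its packets.

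Fix an encoder, meaning a map $(W,X)\mapsto Y$. For each possible block trace $\sigma$ of one user, let $Z$ be the corresponding readings. The subscript $-b$ denotes all areas except $b$. Define
$$
D_b=\big\{\tau\le T:\ H\big(X_b(\tau)\mid W,Y,Z_{-b},X_b(1),\dots,X_b(\tau-1)\big)\le\delta n\big\}.
$$
For the fixed encoder, $D_b$ depends only on $\sigma_{-b}$.

*Only samples in $D_b$ reduce the age.* Suppose that $b$ is blocked in slots $\tau,\dots,t$ of the block, and that $X_b(\tau)$ is decodable at $t$. The readings of $b$ in these slots are constant. Its earlier readings are noisy versions of earlier samples, and the readings before the block are noisy versions of $W$. So all the user's data at time $t$ can be generated from the conditioning variables above and independent noise. By data processing and Fano's inequality, $\tau\in D_b$.

Let $f(\sigma)$ count the triples $(b,s,g)$ with $s+g\le T$ such that $b$ is blocked in slots $s,\dots,s+g$ and $D_b$ misses $\{s,\dots,s+g-1\}$. Then the user's total age in the block is at least $f(\sigma)$, and $0\le f\le BT^2$.

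*The sets $D_b$ consume bandwidth.* For fixed $\sigma$, the samples are conditionally independent given $(W,Z)$. Therefore
$$
\begin{aligned}
KTn&\ge I(X;Y\mid W,Z)\ge\sum_bI(X_b;Y\mid W,Z)\\
&=\sum_b\sum_{\tau=1}^TI\big(X_b(\tau);Y\mid W,Z,X_b(1),\dots,X_b(\tau-1)\big)\\
&\ge n\sum_b\sum_{\tau\in D_b}\big(h(\sigma_b(\tau))-\delta\big).
\end{aligned}
$$
Keep the encoder fixed, and draw $\sigma$ from its law $\mathsf P$. Since $D_b$ is independent of $\sigma_b$,
$$
\sum_bq_b\,\mathbb E|D_b|\le(K+\delta B)T.
$$

*The resulting age.* Each element of $D_b$ lies in at most $g$ of the sets $\{s,\dots,s+g-1\}$. Using independence again, and then Jensen's inequality,
$$
\mathbb E_{\mathsf P}[f]\ge\sum_b\sum_{g\ge0}P_b(g)\big(T-g-g\,\mathbb E|D_b|\big)^+=T\sum_b\Psi_b(r_b),
$$
where $r_b=\min\{1,(\mathbb E|D_b|+1)/T\}$. These rates satisfy $\sum_bq_br_b\le K+\delta B+B/T$. By Lemma 2, every encoder has
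$$
\frac1T\,\mathbb E_{\mathsf P}[f]\ge\frac{K}{K+\delta B+B/T}\,C(K).\tag{9}
$$

For a feedback-free code, the encoder is fixed by the seed, which is independent of the trace. Apply (9) to every block and let $T\to\infty$. This proves part 1.

For a clairvoyant code, fixing the seed and all traces fixes the encoder, and hence $f$. Let $\hat{\mathsf P}_N$ be the empirical law of the users' block traces. Their average total age in the block is at least
$$
\mathbb E_{\hat{\mathsf P}_N}[f]\ge\mathbb E_{\mathsf P}[f]-BT^2\|\hat{\mathsf P}_N-\mathsf P\|_1 .
$$
There are finitely many block traces, so $\mathbb E\|\hat{\mathsf P}_N-\mathsf P\|_1\to0$. By stationarity, this expectation is the same in every block. Use (9), let $N\to\infty$, and then let $T\to\infty$.

For a schedule, repeat the argument with $D_b$ equal to the set of slots in which the fixed encoder sends area $b$. An unsent blocked sample is independent of the user's data, so it is not decodable. Now $\sum_b|D_b|\le KT$, which yields $C^{\mathrm S}(K)$. ∎

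## Appendix B: Proof of Lemma 3

Put $F(x)=Q(x)/x^2+\nu(x)$. With $g$ ranging over the interval lengths of $\mathcal P(x)$, define
$$
\Phi(x)=x\nu(x)-\frac{Q(x)}x+\kappa\sum_gg\ln\frac gx .
$$
Where the partition is constant, $\Phi'(x)=F(x)-\kappa T/x$.

The partition changes through finitely many merges. Merging intervals of lengths $y$ and $z$ at the point $x$ changes $\Phi$ by
$$
-x-\frac{2yz}x+\kappa(\ln2)(y+z)H_2\Big(\frac y{y+z}\Big),
$$
where $H_2$ is the binary entropy in bits. We use the standard inequality $H_2(u)\le2\sqrt{u(1-u)}$ [16]. It bounds the last term by $2\sqrt{2yz}$, which is at most $x+2yz/x$. Thus no merge increases $\Phi$, and for $u\le v$,
$$
\int_u^v\Big(F(x)-\frac{\kappa T}x\Big)dx\ge\Phi(v)-\Phi(u).\tag{10}
$$

Since $|\ln w|\le w+1/w$, we have $|\Phi(x)|\le(1+\kappa)xF(x)$. Let $E=\{x:xF(x)\le\kappa T\}$. Outside $E$, the integrand of (10) is positive, so the lemma holds if $E$ is empty. Otherwise, let $u,v\in E$ approach the infimum and supremum of $E$. The integral over $[x_0,x_1]$ is then at least $-2(1+\kappa)\kappa T\ge-7\kappa T$. ∎

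## Appendix C: Proof of Theorem 4

Here $P_b(g)=q_b\rho_b^g$. If $q_b\rho_b=0$ for every $b$, then $C(K)=\sum_bq_b=\bar\Lambda$, and Lemma 1 applies.

Otherwise, choose a real $G>0$ with $\sum_bq_b\rho_b^G=KG$, and put $r_b=\rho_b^G/G$. Then $\sum_bq_br_b=K$. Truncating $r_b$ at $1$ does not change $\Psi_b(r_b)$, so $C(K)\le\sum_b\Psi_b(r_b)$.

The numbers $\rho_b^g-gr_b$ are all nonnegative for $g\le G$ and all nonpositive for $g\ge G$. Jensen's inequality therefore gives
$$
\bar\Lambda\ge\sum_{g\ge0}\Big(\sum_bq_b\rho_b^g-Kg\Big)^+=\sum_bq_b\sum_{g\ge0}(\rho_b^g-gr_b)^+.
$$
Drop the index $b$. By Lemma 1, it suffices to show that $\Sigma_1\le\frac74\Sigma_2$, where
$$
\Sigma_1=\sum_{g\ge0}\rho^g(1-gr)^+,\qquad \Sigma_2=\sum_{g\ge0}(\rho^g-gr)^+.
$$
Both sums equal $1$ if $\rho=0$. Otherwise $r>0$, and we let $m\ge0$ be the largest integer with $\rho^m>mr$.

Put $x=(m+1)r\ge\rho^{m+1}$. For $j\ge0$,
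$$
\rho^{m+1+j}(1-x-jr)^+\le x(1-x)^+\rho^j(1-jr)^+.
$$
So the terms of $\Sigma_1$ with $g>m$ sum to at most $\Sigma_1/4$.

The remaining terms sum to $\Sigma_2+\sum_{g\le m}gr(1-\rho^g)$. Put $z=\rho^{m/2}$. Since $mr<z^2$,
$$
\sum_{g\le m}gr(1-\rho^g)\le\frac{(m+1)z^2(1-z^2)}2,\qquad \Sigma_2\ge(m+1)\Big(z-\frac{z^2}2\Big),
$$
where the second bound uses the AM–GM inequality. The ratio of these bounds is $z(1-z^2)/(2-z)$. It is at most $5/16$, because $\frac{21}{16}z-z^3\le\frac{7\sqrt7}{32}<\frac58$ on $[0,1]$. Hence $\Sigma_1\le\frac43\cdot\frac{21}{16}\Sigma_2=\frac74\Sigma_2$. ∎

## Appendix D: Proofs of Lemmas 4–6

*Proof of Lemma 4.* Let $j_0$ attain the minimum defining $m$. Then $|S_{>j_0}|=m-j_0$ and $S_{>m}\subseteq S_{>j_0}$, which proves the size bound. After the user cancels what it sees, checks $j_0+1,\dots,m$ form a square system in the samples of $S_{>j_0}$.

List these areas as $b_1,b_2,\dots$ in order of nondecreasing depth. If $j=d_{b_i}<j_0+i$ for some $i$, then
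$$
j+|S_{>j}|\le j+(m-j_0-i)<m,
$$
contradicting the definition of $m$. So $b_i$ can be matched with row $j_0+i$ for every $i$, and the system is nonsingular. ∎

*Proof of Lemma 5.* Let $v$ be least with $\ell_v\ge j$. It exists because $\ell_V\ge B$. The slots of level at least $j$ are those for which $\Pi_j=p2^v$ divides $\tau+\phi$.

The variable $U+v-\log_2\mu_j$ is uniform on $[0,1)$. Hence $\mathbb E[2^{U+v}]=\mu_j/\ln2$ and $\ell_v\le2K\mu_j$. Since $p\le(p_0+1)2^U$, the bound on $\mathbb E[\Pi_j]$ follows.

Call a check *urgent* if its index is at most $\ell_v$. With $\ell_{-1}=0$,
$$
\sum_{i=0}^v(\ell_i-\ell_{i-1})2^{-i}=\sum_{i=0}^{v-1}\ell_i2^{-i-1}+\ell_v2^{-v}\le K2^U\Big(\frac V2+1\Big)\le(1-\alpha)Kp.
$$
The number of urgent checks created in $w$ consecutive slots is therefore at most
$$
\sum_{i=0}^v(\ell_i-\ell_{i-1})\Big(\frac w{p2^i}+1\Big)\le(1-\alpha)Kw+\ell_v.
$$

Suppose that, starting from a queue with no urgent check, $w$ consecutive slots each end with an urgent check waiting. Each of these slots sends $K$ urgent checks, so $Kw<(1-\alpha)Kw+\ell_v$. Thus $w<2\mu_j/\alpha$, which bounds the waiting time of every urgent check. ∎

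*Proof of Lemma 6.* The term $g=0$ gives $\lambda(S)\ge|S|\ge m$. We claim that
$$
\sum_{b\in S}\rho_b^g\ge(1-\alpha)m-\alpha Kg.\tag{11}
$$
This is trivial if $m=0$. Otherwise, take $j=\lfloor\alpha m\rfloor$. By the definition of $m$, the set $S_{>j}$ has at least $(1-\alpha)m$ elements. Each has $d_b>\alpha m$, and hence $1-\rho_b\le\alpha K/m$. Bernoulli's inequality gives (11).

By (11) and (2),
$$
\lambda(S)\ge\frac{(1-\alpha)^2}{1+\alpha}\cdot\frac{m^2}{2K}\ge(1-3\alpha)\frac{m^2}{2K}.
$$
Together with $\lambda(S)\ge m$, this proves the second assertion.

For the third, let $G=\lfloor m/(4K)\rfloor+1\ge(m+1)/(4K)$. For $g<G$, (11) gives $\sum_{b\in S}\rho_b^g\ge2Kg$. Therefore
$$
\lambda(S)\ge\frac12\sum_{b\in S}\sum_{g<G}\rho_b^g.
$$
If $d_b\le m$, then $\alpha^2K/(1-\rho_b)<m+1\le4KG$. Hence $1-\rho_b^G\ge1-e^{-\alpha^2/4}\ge\alpha^2/8$, and the inner sum is at least $\alpha^2/(8(1-\rho_b))$. ∎

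## Appendix E: Proof of Theorem 6

*Upper bound.* In this appendix, $V\ge0$ is the least integer with $4^V\ge M$, so $2^V\le2\sqrt M$. For $0\le i\le V$, let $\Delta_i=2^{2V+1-i}$. Draw $\phi$ uniformly from $\{0,\dots,\Delta_0-1\}$.

Layer $i$ owns the slots with $t+\phi\equiv2^i\pmod{2^{i+1}}$. These sets of slots are disjoint. The layer takes a snapshot of all areas whenever $\tau+\phi\equiv2^i\pmod{\Delta_i}$. It sends $K4^{V-i}$ Vandermonde checks of that snapshot in its own $4^{V-i}$ slots among $\tau,\dots,\tau+\Delta_i-1$.

For each $s$, the windows with $g<2^{V+2}$ contribute at most $2^{V+2}|S(s)|\le2^{V+2}\Lambda(s)$ to (1).

For $g\ge2^{V+2}$, take the least $i$ with $2\Delta_i\le g$. Let $\tau$ be the snapshot time of layer $i$ in $\{s,\dots,s+\Delta_i-1\}$. It is uniform on this set, and its checks are sent before slot $s+g$. Call the window *bad* if $|S(\tau)|>K4^{V-i}$. A window that is not bad has no stale area.

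In a bad window $i\ge1$, so $4\Delta_i>g$. Since $4^{V-i}=\Delta_i^2/4^{V+1}$, it follows that
$$
g^2<4^{V+3}|S(\tau)|/K.
$$
Let $\beta(s)$ be the number of bad windows starting at $s$. Then $\beta(s)^2\le\sum_{g\text{ bad}}2g$. For fixed $g$, the probabilities of using a given slot $\tau$ sum to at most one over $s$. Also, $\sum_{1\le g<x}2g\le2x^2$. Hence
$$
\sum_{s\le T}\mathbb E[\beta(s)^2]\le\frac{2\cdot4^{V+3}}K\sum_{\tau\le T+\Delta_0}\mathbb E[\Lambda(\tau)].\tag{12}
$$

Let $\chi(s)=\max_g\min\{k(s,g),Kg\}$. Since $k(s,g)$ is nonincreasing in $g$, we have $k(s,g)\ge\chi(s)$ for $g\le\chi(s)/K$. By (2), $\chi(s)^2\le2K\Lambda(s)$. Moreover, $k(s,g)\le(k(s,g)-Kg)^++\chi(s)$. So the bad windows starting at $s$ contribute at most $\Lambda(s)+\chi(s)\beta(s)$.

The Cauchy–Schwarz inequality, (12) and Lemma 1 now give
$$
\bar A\le\big(2^{V+2}+1+2^{V+4}\big)\bar\Lambda\le41\sqrt M\,\bar A^{\mathrm P}.
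$$

*Lower bound.* Independently for each user and area, let the area be blocked forever with probability $M^{-1/2}$. Otherwise, let it be blocked exactly in the odd slots or exactly in the even slots, with equal probability. Assumption 1 holds, with $q_b\ge1/2$ and $\Psi_b(r)\ge M^{-1/2}/(2r)$. Feasible rates satisfy $\sum_br_b\le2K$, so
$$
C(K)\ge\frac{M^{-1/2}B^2}{4K}=\frac{B\sqrt M}4.
$$

A private downlink can serve the $k$ permanently blocked areas round-robin, while every other area has age at most $1$. Since $\mathbb E[k^2]\le BK+B$,
$$
\bar A^{\mathrm P}\le B+\frac{\mathbb E[k^2]}{2K}\le2B.
$$
Theorem 1 with $\delta=0$ gives $\liminf_NJ_N^*/J^{\mathrm P}\ge\sqrt M/8$. Any sufficiently large $N$ proves the claim. ∎

## References

[1] Y. Ma, Z. Zhao, Z. Fang, H. An, X. Chen, and Y. Fang, "Update the unseen only: Minimizing AoI for collaborative perception through online learning," arXiv:2607.20967, 2026.

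[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[3] M. Zhu, Y. Sun, Y. Jia, W. Chen, B. Ai, and S. Zhou, "Timeliness-oriented scheduling and resource allocation in multi-region collaborative perception," arXiv:2601.04542, 2026.

[4] X. Chen and S. Saeedi Bidokhti, "Benefits of coding on age of information in broadcast networks," arXiv:1904.10077, 2019.

[5] K.-F. Chu, E. R. Magsino, I. W.-H. Ho, and C.-K. Chau, "Index coding of point cloud-based road map data for autonomous driving," in *Proc. IEEE VTC*, 2017.

[6] Y. Zeng, S. Li, Z. Li, S. Ruan, Y. Liu, and Y. He, "V2X-DSC: Multi-agent collaborative perception with distributed source coding guided communication," arXiv:2602.00687, 2026.

[7] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

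[8] A. Sgarro, "Source coding with side information at several decoders," *IEEE Trans. Inf. Theory*, 1977.

[9] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[10] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[11] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[12] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[13] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, 1985.

[14] C.-P. Teo and D. Bertsimas, "Multistage lot sizing problems via randomized rounding," *Operations Research*, 2001.

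[15] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Indagationes Mathematicae*, 1949.

[16] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, 1991.
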